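# Sharp Hop-Constrained Partition Inequalities for Unequal Hop Limits and for Unrooted Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$ edge-connected $L$-hop-constrained network design problem asks for a cheapest subgraph that links the two nodes of each demand by $k$ edge-disjoint paths of at most $L$ edges. Diarrassouba and Mahjoub proved partition inequalities for this problem when $L\in\{2,3\}$. We extend their inequalities for rooted demands in two directions. First, we allow a separate hop limit for each number of failed edges, and find the best possible coefficient for all such limits. Second, we dispense with the root. For fixed $k,L\ge2$ and any partition into $p$ classes, a solution has at least $\gamma p-O(h)$ edges between classes. Here $\gamma$ is explicit, and $h$ is the least positive integer such that any two disjoint sets of $h$ classes are linked by a demand. For almost every demand set on $p$ nodes, $\gamma p+O(\log p)$ edges suffice.

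The inequalities also hold under vulnerability constraints. For fixed $k\ge2$ and $2\le L_0\le L$, we determine, up to an additive constant, the minimum size of a graph of order $p$ whose diameter is at most $L_0$, and at most $L$ after any $k-1$ edges are deleted. This is the edge version of a problem of Murty and Vijayan.

**Keywords.** Survivable network, hop constraint, partition inequality, vulnerability constraints, diameter.

## 1 Introduction

Consider an undirected graph $G=(V,E)$ with edge weights, a set $D$ of node pairs called *demands*, and integers $k,L\ge2$. A solution of the *$k$ edge-connected $L$-hop-constrained network design problem* (kHNDP) is a subgraph that joins the two nodes of each demand by $k$ edge-disjoint paths of length at most $L$. One seeks a solution of minimum weight. The demands are *rooted* if they all contain one node $s$, and their other nodes are then called *destinations*.

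The purpose of the disjoint paths is to keep a short route available when links fail. The *network design problem with vulnerability constraints* (NDPVC) of Gouveia and Leitner [10] asks for this directly (see also [1]). Given $2\le L_0\le L$, the nodes of each demand must be at distance at most $L_0$, and at distance at most $L$ after the failure of any $k-1$ or fewer edges. A solution of the kHNDP is a solution of the NDPVC with $L_0=L$. The converse is false in general, because Menger's theorem fails for paths of bounded length [10, 13].

In [11], Huygens et al. consider $k=2$ and rooted demands. They show that if the root lies in one class of a partition and each of the $p$ other classes contains a destination, then at least $\lceil (L+1)p/L\rceil$ edges join distinct classes. In [7, Theorem 4.1], Diarrassouba and Mahjoub treat every $k\ge2$ and obtain the bounds

$$\left\lceil \frac{(k+1)p}{2}\right\rceil \text{ for } L=2,\qquad \left\lceil \frac{(k+\frac{2}{k+1})p}{2}\right\rceil \text{ for } L=3. \tag{1.1}$$

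They also give bounds for disjoint demands, again with all the sources in one class. The study of the problem is continued in [8].

When all pairs are demands and $G$ is complete with unit weights, the NDPVC is the edge version of an extremal problem going back to Murty and Vijayan [16]. Murty [15] and Bollobás and Eldridge [5] solve the case $L=2$ for graphs of large enough order. Further cases can be found in [2], [4, Chapter IV] and [6]. Bollobás [3] prescribes the diameter and the minimum degree, and Jarry and Laugier [12] prescribe the diameter and 2-edge-connectivity. Faudree et al. [9] give bounds for the variant with node-disjoint paths. We know of no earlier determination of the leading term for general $k$, $L_0$ and $L$.

In this work, we first extend (1.1) to an arbitrary sequence of hop limits, one for each number of failures. We then use this extension to remove the root. A sparse solution for a well-spread demand set turns out to behave like a rooted solution whose hop limits are, in general, unequal. This gives a partition inequality for arbitrary demands whose leading coefficient is best possible for all $k$ and $L$. It also settles the extremal problem above up to an additive constant.

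Our count by distance layers develops the one in [7] and the Moore-type counts of [3, 4]. Attaching copies of a fixed graph to a central node, singling out the nodes of large degree, and raising the girth by a covering are standard devices.

Section 2 states the results, and Sections 3, 4 and 5 prove them in turn. Section 6 lists what remains open.

We end this section with some notation. Graphs have no loops, but may have parallel edges unless they are called simple. The distance in $H$ is $\mathrm{dist}_H$, and $e(R)$ is the number of edges inside a node set $R$. For a partition $\pi$ of $V$, the set of edges between distinct classes is $\delta(\pi)$. If $x$ is the incidence vector of a subgraph, then $x(\delta(\pi))$ is the number of its edges in $\delta(\pi)$. Constants in $O(\cdot)$ depend only on $k$, $L_0$ and $L$.

## 2 Hop-Constrained partition inequalities

### 2.1 Inequalities for rooted demands

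A *profile* is a sequence $\lambda=(\lambda_1,\dots,\lambda_k)$ of integers with $1\le\lambda_1\le\dots\le\lambda_k$. A node $v$ of a graph $H$ with root $s$ is *$\lambda$-protected* if

$$\mathrm{dist}_{H-F}(v,s)\le\lambda_i\quad\text{for all } i\le k \text{ and all edge sets } F \text{ with } |F|\le i-1 .$$

This holds, in particular, if $v$ has $k$ edge-disjoint paths to $s$ of lengths at most $\lambda_1,\dots,\lambda_k$. The rooted kHNDP leads to the profile $(L,\dots,L)$, and the rooted NDPVC to $(L_0,L,\dots,L)$.

A *state* is a pair of integers $(d,b)$ with $1\le d\le\lambda_1$ and $d\le b\le\lambda_2$. Its *vector* is the nondecreasing sequence

$$(\mu_1,\dots,\mu_k)=(d,b,\lambda_3,\dots,\lambda_k),$$

and $j(d,b)$ is the number of entries equal to $d$. We define $f(d,b)$, for $d\ge1$ and $b\ge0$, by downward recursion on $d$. If $b>\lambda_2$, let $f(d,b)=f(d,\lambda_2)$. If $b\le\lambda_2$ and $(d,b)$ is not a state, let $f(d,b)=0$. For a state, let

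$$f(d,b)=\frac1{j(d,b)}\Big(1+\sum_{i=2}^k f(d+1,\mu_i-1)\Big). \tag{2.1}$$

Finally, put $N(\lambda)=f(1,\lambda_2)$.

**Theorem 2.1** *Let $k\ge2$ and let $\lambda$ be a profile.*

*i) Let $\pi=(V_0,V_1,\dots,V_p)$ be a partition of $V$ such that $s\in V_0$ and each other class contains a destination. Every subgraph in which the destinations are $\lambda$-protected satisfies*

$$x(\delta(\pi))\ge\left\lceil\Big(k+\frac1{N(\lambda)}\Big)\frac p2\right\rceil. \tag{2.2}$$

*ii) For infinitely many $p$, there is a graph with $p+1$ nodes and exactly $(k+1/N(\lambda))p/2$ edges in which every node $v\neq s$ has $k$ internally node-disjoint paths to $s$, of lengths at most $\lambda_1,\dots,\lambda_k$. This graph is simple if $\lambda_2\ge2$.*

We have $N(2,\dots,2)=1$ and $N(3,\dots,3)=(k+1)/2$, so (2.2) contains both bounds in (1.1). For $k=2$, the recursion on states reads $f(d,d)=1/2$ and $f(d,b)=1+f(d+1,b-1)$ for $d<b$. Hence

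$$N(\lambda_1,\lambda_2)=\tfrac12\min\{2\lambda_1,\lambda_2\}, \tag{2.3}$$

and (2.2) also contains the inequality of [11].

### 2.2 Inequalities for arbitrary demands

Fix $k\ge2$ and $2\le L_0\le L$, and put

$$\ell=\lfloor L/2\rfloor,\qquad m=\lceil k/2\rceil,\qquad a=\min\{\lfloor L_0/2\rfloor,\lfloor (L-1)/2\rfloor\}.$$

If $k=2$, let $\lambda^*=(\lceil n/2\rceil,n)$, where $n=\min\{2\lfloor L_0/2\rfloor,\lfloor 2L/3\rfloor\}$. If $k\ge3$, let

$$\lambda^*=\begin{cases}(1,\dots,1)&\text{if } L=2,\\ (a,\ell,\dots,\ell,\ell+1)&\text{if } L\ge4 \text{ is even},\\ (a,\underbrace{\ell,\dots,\ell}_{m-1},\underbrace{\ell+1,\dots,\ell+1}_{k-m})&\text{if } L \text{ is odd}.\end{cases}$$

Define

$$\gamma=\frac12\Big(k+\frac1{N(\lambda^*)}\Big).$$

For $k=2$ we get $\gamma=1+1/n$. For $k\ge3$ and $L_0=L$, the first values are as follows.

| $L$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
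| $2\gamma$ | $2k$ | $k+m$ | $k+1$ | $k+m/k$ | $k+2/(k+2)$ |

For a partition $\pi$, let $h(\pi)$ be the least positive integer $h$ such that any two disjoint sets of $h$ classes are linked by a demand. If every two classes are linked by a demand, then $h(\pi)=1$.

**Theorem 2.2** *There is a constant $K=K(k,L_0,L)$ such that, for every graph $G$, every demand set $D$ and every partition $\pi$ of $V$ into $p$ classes, the inequality*

$$x(\delta(\pi))\ge\gamma p-K\,h(\pi) \tag{2.4}$$

*is valid for the NDPVC. With $L_0=L$, it is valid for the kHNDP.*

Inequality (2.4) is informative when $h(\pi)$ is small compared with $p$. For example, when $L=3$ and all pairs are demands, it raises the coefficient $k/2+1/(k+1)$ given by (1.1) to $(k+\lceil k/2\rceil)/2$. The next theorem shows that $\gamma$ cannot be increased for either problem.

**Theorem 2.3** *Let $G$ be the complete simple graph on $p>k$ nodes.*

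*i) If all pairs are demands, the minimum number of edges in a solution of the NDPVC is $\gamma p+O(1)$.*

*ii) Let $L_0=L$, and suppose that $k=2$, or $L\le4$, or $k$ and $L$ are both odd. If all pairs are demands, the minimum number of edges in a solution of the kHNDP is $\gamma p+O(1)$.*

*iii) Let $L_0=L$, with any $k,L\ge2$. For a proportion of the demand sets that tends to $1$ as $p\to\infty$, the minimum number of edges in a solution of the kHNDP is $\gamma p+O(\log p)$.*

## 3 Proof of Theorem 2.1 for rooted demands

In this section we write $N=N(\lambda)$ and $\theta=\theta(\lambda)=f(2,\lambda_2)$.

### 3.1 Validity

**Lemma 3.1** *The function $f(d,b)$ is nondecreasing in $b$. Moreover, $f(d+1,b)\le f(d,b)$, with strict inequality if $f(d,b)>0$. In particular, $\theta<N$.*

**Proof.** Both claims are proved by downward induction on $d$. Note that $f$ is positive on states. When $b$ grows, the numerator of (2.1) does not decrease and $j(d,b)$ does not increase. This gives the first claim.

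For the second, we may assume that $b\le\lambda_2$ and that $(d+1,b)$ is a state. Then $(d,b)$ is a state with $j(d,b)=1$ and with the same $\mu_2,\dots,\mu_k$. By induction, its numerator is at least that of $(d+1,b)$. If $b=d+1$, the inequality is strict because $j(d+1,b)\ge2$. If $b\ge d+2$, then $(d+1,b-1)$ is a state, and the inequality between the terms $i=2$ is strict. □

**Lemma 3.2** *Let $H$ have a root $s$ and $p$ other nodes, all $\lambda$-protected. Then these nodes have degree at least $k$, and*

$$N\deg(s)+\theta\sum_{v\ne s}(\deg(v)-k)\ge p. \tag{3.1}$$

**Proof.** The degree bound holds because no $k-1$ edges separate a node from $s$. Let $d(v)=\mathrm{dist}_H(v,s)$. For $v\neq s$ and an edge $e=vw$, define the label

$$\sigma(v,e)=1+\mathrm{dist}_{H-e}(w,s).$$

A path from $v$ to $s$ that starts with $e$ has length at least $\sigma(v,e)$. Also $\sigma(v,e)\ge d(v)$, with equality exactly when $d(w)=d(v)-1$.

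Order the edges at $v$ as $e_1,e_2,\dots$ so that their labels satisfy $\sigma_1(v)\le\sigma_2(v)\le\cdots$. Deleting $e_1,\dots,e_{i-1}$ shows that $\sigma_i(v)\le\lambda_i$ for $i\le k$. Hence $(d(v),\sigma_2(v))$ is a state, and its vector $\mu$ satisfies $\sigma_i(v)\le\mu_i$ for $i\le k$. Put $\varphi(v)=f(d(v),\sigma_2(v))$. Let $\mathrm{up}(v)$ be the number of edges from $v$ to nodes closer to $s$. Then $\mathrm{up}(v)\ge j(d(v),\sigma_2(v))$.

Let $e_i=vw$ with $d(w)=d(v)+1$, so that $i\ge2$. Suppose first that $i\le k$. The edge $e_i$ has the least possible label at $w$. A shortest path from $w$ to $s$ in $H-e_i$ starts with another edge and has length $\sigma_i(v)-1$. Thus $\sigma_2(w)\le\mu_i-1$, and Lemma 3.1 gives $\varphi(w)\le f(d(v)+1,\mu_i-1)$. If $i>k$, the same lemma gives $\varphi(w)\le\theta$. By (2.1),

$$\mathrm{up}(v)\,\varphi(v)+\theta(\deg(v)-k)\ \ge\ 1+\sum_{e=vw:\ d(w)=d(v)+1}\varphi(w). \tag{3.2}$$

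Sum (3.2) over all $v\ne s$. An edge not incident with $s$ contributes equally to the terms in $\varphi$ on the two sides. An edge $sw$ contributes $\varphi(w)\le N$ to the left side only. This gives (3.1). □

Since $\theta<N$, the graph $H$ of Lemma 3.2 satisfies

$$2|E(H)|=kp+\deg(s)+\sum_{v\neq s}(\deg(v)-k)\ge kp+\frac pN. \tag{3.3}$$

To prove part i), contract each class of $\pi$ in the given subgraph, keeping parallel edges. Contraction increases no distance, whichever edges have failed. So the $p$ nodes other than the root are $\lambda$-protected, and (3.3) gives (2.2).

### 3.2 Tight solutions

A *$\lambda$-graph* has a root $s$ and at least one other node. Every other node has a state $(d,b)$ and exactly $k$ incident edges, attached at *ports* numbered $1,\dots,k$. We call $d$ its *depth*. Nodes of depth 1 have state $(1,\lambda_2)$. Port $i$ of a node with vector $\mu$ obeys the following rules.

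- If $\mu_i=d$, it is an *up port*. Its edge leads to $s$ if $d=1$, and to a down port of another node, a *parent*, otherwise.
- If $\mu_i\ge d+2$ and $d<\lambda_1$, it is a *down port*. Its edge leads to an up port of a *child* in state $(d+1,\min\{\mu_i-1,\lambda_2\})$.
- Otherwise it is a *level port*. Its edge leads to a level port of another node of depth $d$.

An *$i$-leg* of $v$ is a walk that leaves $v$ by port $i$ and proceeds as follows until it reaches $s$. If it enters a node through the only up port of that node, it leaves by port 2. Otherwise it leaves by any up port other than its port of entry. A leg thus descends, crosses at most one level edge, and then ascends. It never immediately reverses an edge.

**Lemma 3.3** *Let $Q$ be a $\lambda$-graph with $p$ nodes besides $s$.*

*i) $Q$ has $(k+1/N)p/2$ edges.*

*ii) An $i$-leg has length at most $\min\{\lambda_i,\lambda_2+1\}$. A 1-leg also has length at most $\max\{1,\lambda_k-1\}$.*

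**Proof.** i) The nonzero terms of the sum in (2.1) are those of the down ports. If $\varphi(v)$ denotes the value of $f$ at the state of $v$, then (3.2) holds with equality. Summing gives $N\deg(s)=p$, and the claim follows.

ii) We prove the bound $\min\{\mu_i,\lambda_2+1\}$ by downward induction on the depth $d$. The length is $d$ for an up port and $d+1$ for a level port. For a down port, the rest of the leg is either a 2-leg of the child, or an ascending leg of a child with several up ports. In both cases the rest has length at most $\min\{\mu_i-1,\lambda_2\}$.

Finally, a 1-leg has length $d$, and the depth of any child is at most $\lambda_k-1$. □

**Lemma 3.4** *There is a $\lambda$-graph $Q$ such that $Q-s$ has no cycle of length at most $4\lambda_2+1$, and in particular no parallel edges.*

**Proof.** Start with $2(k!)^{\lambda_1}$ edges at $s$, each waiting for an end in state $(1,\lambda_2)$. For $d=1,\dots,\lambda_1$ and each state $(d,b)$, divide the edges waiting for this state into groups of size $j(d,b)$, and create one node per group. Pair these nodes, and join the equally numbered level ports of each pair. Their down ports give new waiting edges. At stage $d$, the number of edges waiting for each state is a multiple of $2(k!)^{\lambda_1-d+1}$, so every step is possible. We obtain a $\lambda$-graph $Q$.

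We now apply the standard mod 2 covering. Let $E'$ be the edge set of $Q-s$. Replace each $v\ne s$ by the nodes $(v,z)$, $z\in\mathbb Z_2^{E'}$. Replace each $e=uv\in E'$ by the edges $(u,z)(v,z+\chi_e)$, where $\chi_e$ is the unit vector of $e$. States, port numbers and edges to $s$ are inherited, so the result is a $\lambda$-graph.

A cycle avoiding $s$ projects to a closed walk with no immediate reversal that uses each edge an even number of times. The edges of this walk contain a cycle. Hence the girth of $Q-s$ at least doubles, and it suffices to repeat the operation. □

In the graph of Lemma 3.4, choose one leg for each port of a node $v$. Without their last edges, these legs have length at most $\lambda_2$. By the girth condition, they are paths meeting only at $v$. If $\lambda_2\ge2$, nodes of depth 1 have a single up port, so $Q$ is simple. Copies of $Q$ sharing only $s$ now prove part ii) of Theorem 2.1. □

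## 4 Proof of Theorem 2.2 for arbitrary demands

### 4.1 Admissible profiles

A profile $\lambda$ is *admissible* if

$$2\lambda_1\le L_0\quad\text{and}\quad\lambda_i+\lambda_{k+1-i}\le L\ \text{ for } i=1,\dots,k.$$

There are finitely many admissible profiles, and $\lambda^*$ is one of them.

**Lemma 4.1** *Every admissible profile $\lambda$ satisfies $N(\lambda)\le N(\lambda^*)$.*

**Proof.** For $k=2$, use (2.3) and $\min\{2\lambda_1,\lambda_2\}\le(2\lambda_1+2\lambda_2)/3\le 2L/3$. For $L=2$, there is only one admissible profile.

Let $k,L\ge3$, and take the $\lambda$-graph of Lemma 3.4. It suffices to show that its $i$-legs have length at most $\lambda_i^*$. Its nodes are then $\lambda^*$-protected, and the claim follows by comparing Lemma 3.3 i) with (3.3) for $\lambda^*$.

We use Lemma 3.3 ii). Admissibility gives $\lambda_1\le\lfloor L_0/2\rfloor$, and $\lambda_i\le\ell$ for $i\le m$. As $m\ge2$, all legs have length at most $\ell+1$. This settles the case of odd $L$.

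Let $L$ be even. If $\lambda_2\le\ell-1$, all legs have length at most $\ell$, and $\lambda_1\le a$. If $\lambda_2=\ell$, then $\lambda_{k-1}\le\ell$. Moreover, either $\lambda_1\le\ell-1$ or $\lambda_k\le\ell$, and in both cases the 1-legs have length at most $a$. □

### 4.2 Reduction to rooted demands

Take a solution of the NDPVC and contract the classes of $\pi$. We get a graph $H$ with $p$ nodes and $x(\delta(\pi))$ edges that satisfies the contracted demands. Write $h=h(\pi)$.

Let $\eta$ be the maximum of $\theta(\lambda)/N(\lambda)$ over the admissible profiles. By Lemma 3.1, $\eta<1$. Put

$$\Delta=\lceil 2k/(1-\eta)\rceil,\qquad B=\Delta^L,\qquad \kappa=\lceil(4\gamma+1)B\rceil,\qquad t=(2\kappa+2)h .$$

A node is *big* if its degree is at least $\Delta$. Choose a node set $R_0$, possibly empty, that maximizes $e(R_0)-\gamma|R_0|$. Then

$$e(R_0)\ge\gamma|R_0|,\qquad e(U)\le\gamma|U|\ \text{ for every } U \text{ disjoint from } R_0. \tag{4.1}$$

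For $1\le i\le k$ and $0\le\rho\le L$, an *$(i,\rho)$-ball* is given by a centre $v$ and a set $F$ of at most $i-1$ edges. It consists of the nodes at distance at most $\rho$ from $v$ in $H-F$. It is *thin* if no big node is at distance less than $\rho$ from $v$ in $H-F$. A thin ball has at most $B$ nodes. An *$(i,\rho)$-packing* is a family of $t$ pairwise disjoint thin $(i,\rho)$-balls that avoid $R_0$.

There is no $(i,L)$-packing. Indeed, two of its $t\ge2h$ centres would form a demand, and one would lie in the ball of the other. Let $\lambda_i$ be the least $\rho$ for which there is no $(i,\rho)$-packing. An $(i,\rho)$-packing is also an $(i+1,\rho)$-packing, so $\lambda_1\le\dots\le\lambda_k$.

If $\lambda_1=0$, fewer than $t$ nodes lie outside $R_0$. Then (4.1) gives $|E(H)|\ge\gamma(p-t)$, and we are done. Assume from now on that $\lambda_1\ge1$.

**Lemma 4.2** *The profile $\lambda$ is admissible.*

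**Proof.** Suppose that $\lambda_i+\lambda_{k+1-i}\ge L+1$. Take an $(i,\lambda_i-1)$-packing $\mathcal A$ and a $(k+1-i,\lambda_{k+1-i}-1)$-packing $\mathcal A'$. Let the centres of $A\in\mathcal A$ and $A'\in\mathcal A'$ form a demand. The two failure sets have at most $k-1$ edges together, so some path of length at most $L$ between the centres avoids both. The radii add up to at least $L-1$. Hence $A$ and $A'$ intersect or are joined by an edge.

If instead $2\lambda_1\ge L_0+1$, the same conclusion holds with $\mathcal A=\mathcal A'$ a $(1,\lambda_1-1)$-packing.

In either case, at most $tB$ pairs $(A,A')$ intersect. The union of all the balls has at most $2tB$ nodes, so by (4.1) it spans at most $2\gamma tB$ edges. Each edge joins at most two pairs. Thus, if $X$ and $Y$ are the two sets of centres, at most $\kappa t$ pairs of $X\times Y$ are demands.

At least $t/2\ge h$ nodes of $X$ therefore have at most $2\kappa$ demand partners in $Y$. Let $X'$ consist of $h$ of them. Removing $X'$ and its partners from $Y$ leaves at least $t-(2\kappa+1)h=h$ nodes. No demand links these nodes to $X'$, which contradicts the definition of $h$. □

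For each $i$, take a maximal family of pairwise disjoint thin $(i,\lambda_i)$-balls avoiding $R_0$. It has fewer than $t$ members. Let $R$ be the union of $R_0$ and all these balls. Then $|R\setminus R_0|\le ktB$, and $R$ meets every thin $(i,\lambda_i)$-ball.

Form $H'$ by contracting $R$ to a root $s$, which is a new node if $R=\emptyset$, and adding $k$ parallel edges between $s$ and each big node outside $R$.

Every node $v\ne s$ of $H'$ is $\lambda$-protected. To see this, let at most $i-1$ edges fail, and consider the $(i,\lambda_i)$-ball of $H$ given by $v$ and the failed edges that belong to $H$. If the ball meets $R$, we have the required path. Otherwise it is not thin. Then $v$ reaches a big node outside $R$ in at most $\lambda_i-1$ steps, and one of the $k$ new edges at that node survives.

Let $g$ be the number of big nodes outside $R$, let $p'=p-|R|$, and let $S=\sum_{v\ne s}(\deg_{H'}(v)-k)$. Then $S\ge\Delta g$. Lemmas 3.2 and 4.1 give $\deg_{H'}(s)+\eta S\ge p'/N(\lambda^*)$. Hence

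$$2|E(H')|=kp'+\deg_{H'}(s)+S\ge2\gamma p'+(1-\eta)\Delta g\ge2\gamma p'+2kg.$$

Together with (4.1), this yields

$$|E(H)|=|E(H')|-kg+e(R)\ge\gamma p'+\gamma|R_0|\ge\gamma p-\gamma ktB.$$

Theorem 2.2 follows with $K=\gamma kB(2\kappa+2)$. □

## 5 Proof of Theorem 2.3

The lower bounds come from Theorem 2.2, applied to the partition into single nodes. In parts i) and ii), $h(\pi)=1$. In part iii), make each pair a demand independently with probability $1/2$. For $r=\lceil3\log_2p\rceil$, the probability that $h(\pi)>r$ is at most $p^{2r}2^{-r^2}=o(1)$. It remains to construct solutions.

### 5.1 The case $L\le3$

Let $z=k$ if $L=2$, and $z=m$ if $L=3$. Then $\gamma=(k+z)/2$. Make $z$ nodes $s_1,\dots,s_z$ adjacent to all other nodes and to each other. Divide the remaining nodes into cliques of order $k-z+1$, enlarging one clique to absorb the remainder. The graph has $\gamma p+O(1)$ edges and diameter at most 2.

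Let $u$ and $v$ lie in different cliques, with clique neighbours $u_1,\dots,u_{k-z}$ and $v_1,\dots,v_{k-z}$. Use the paths $uu_is_iv$ and $us_iv_iv$ for $i\le k-z$, and $us_iv$ for $k-z<i\le z$. These are $k$ edge-disjoint paths of length at most $L$. Any other pair lies in a complete subgraph of order at least $k+1$, and so has $k$ edge-disjoint paths of length at most 2. This proves all three parts for $L\le3$.

### 5.2 Assembling solutions, and proof of part iii)

From now on $L\ge4$ and $\lambda=\lambda^*$, so $\lambda_2\ge2$. A *piece* is a simple graph with root $s$ in which every other node has $k$ edge-disjoint paths to $s$ of lengths at most $\lambda_1,\dots,\lambda_k$.

A union of pieces sharing only $s$ has diameter at most $2\lambda_1\le L_0$. Two nodes in different pieces are joined by $k$ edge-disjoint paths of length at most $L$: combine path $i$ of one with path $k+1-i$ of the other. Complete graphs of order at least $k+1$ are pieces, and they satisfy all their internal demands.

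Let $Q$ be a piece with $n_0+1$ nodes and $\gamma n_0$ edges, where $n_0$ does not depend on $p$. Cover all but $r\ge k$ of the nodes of $G-s$ by copies of $Q-s$. Divide the other $r$ nodes into groups of $k$ to $2k-1$ nodes, and make each group a clique together with $s$. The result has $\gamma p+O(r)$ edges, and only the demands inside a copy of $Q-s$ remain to be checked. For parts i) and ii), we can take $r<k+n_0$.

For part iii), take $Q$ from Lemma 3.4. In a set of $r$ nodes, choose a maximal family of $n_0$-subsets that pairwise share at most one node. The uncovered pairs contain no clique of order $n_0$. By Turán's theorem, the family has $\Omega(r^2)$ members when $r$ is large. The probability that each member contains a demand is therefore $e^{-\Omega(r^2)}$.

By a union bound, there is a constant $C$ such that, with probability $1-o(1)$, every set of at least $C\log p$ nodes contains $n_0$ nodes spanning no demand. Set aside $s$ and $k$ other nodes, and place the copies of $Q-s$ greedily on such sets. Only $O(\log p)$ nodes remain, which proves part iii).

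### 5.3 The cases $k=2$, $L=4$, and $kL$ odd

If $k=2$, let $Q$ be a cycle of length $n+1$. If $k\ge3$ and $L=4$, let $Q$ be the complete graph of order $k+1$. In both cases $Q$ is a piece of the required size, and any two of its nodes are joined by $k$ edge-disjoint paths of length at most $L$.

Now let $k$ and $L$ be odd, and take $Q$ from Lemma 3.4. For distinct $u,v\ne s$, choose one leg for each port of each node. If the legs of $u$ meet those of $v$ only at $s$, combine them as in Section 5.2.

Otherwise their union, without $s$, lies within distance $2\ell=2\lambda_2$ of a common node, and is therefore a tree. Its path $P$ from $u$ to $v$ has length at most $2\ell$. Discard the leg of $u$ and the leg of $v$ that start along $P$. The other legs are edge-disjoint from each other and from $P$. Each of $u,v$ keeps $k-1$ legs of length at most $\ell+1$, and at least $m-1=(k-1)/2$ of them have length at most $\ell$. They can thus be paired into $k-1$ paths of length at most $L$, and $P$ is the last path.

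This completes part ii), and proves part i) in the same cases.

### 5.4 A second family of $\lambda$-graphs

It remains to prove part i) when $k\ge3$ and either $L=2\ell\ge6$, or $L=2\ell+1\ge5$ and $k=2m$. The difficulty is that one failed edge may cut a leg of $u$, a leg of $v$, and the short path between $u$ and $v$. We build a $\lambda$-graph in which this loss is offset by another meeting of legs.

Since $\lambda_3\ge\ell$, every state has $j(d,b)\le2$, except that $j(\ell,\ell)=m$ when $L$ is odd and $a=\ell$.

**Construction.** Let $q$ be the even number in $\{k,k+1\}$. A *column* is a set of $q$ nodes in the same state, equipped with disjoint perfect matchings $M_2,\dots,M_k$. The matched pairs need not be edges of the graph. We write $v^i$ for the partner of $v$ in $M_i$. Columns are sorted into *families*, and a copy of a column stays in the same family.

Start with one family, made of one column in state $(1,\ell)$ whose nodes are joined to $s$. While some family has a port $i$ without an edge, apply the appropriate rule below to each of its columns $C$. For a down port, $j$ denotes the number of up ports of the required child.

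- **R1** (level port). Join each $v\in C$ to $v^i$.
- **R2** ($j=1$). Give each $v\in C$ a new child. The children form a column. It inherits the matchings of $C$, with $M_2$ and $M_i$ exchanged.
- **R3** ($j=2$). Give each pair $\{v,v^i\}$ a new common child. These $q/2$ children form a *bunch*.
- **R4** ($j=m\ge3$). Here $k=2m$ and the down ports are $m+1,\dots,k$. We treat them together. Identify $C$ with $\mathbb Z_k$ so that $v^2=v+m$. For each $y\in\mathbb Z_k$, create a child $w_y$ with parents $y,y+1,\dots,y+m-1$. Each pair $\{w_y,w_{y+m}\}$ is a *bunch*. Number the edges from $v$ to its children so that the child at port $i$ is adjacent to $v^i$.

The numbering in R4 exists by Hall's theorem. Any $r\ge1$ children of $v$ have at least $m+r-1$ parents in all, and $v^2$ is not among them. After removing $v,v^3,\dots,v^m$, at least $r$ of the nodes $v^{m+1},\dots,v^k$ remain.

After a step of type R3 or R4, each new bunch has $q/j$ nodes, whose sets of parents partition a column. Replace the whole graph built so far by $j$ copies sharing only $s$, and let the $j$ copies of each new bunch form a column. Copies of bunches are again called bunches. If $L$ is even, the matchings of the new columns are arbitrary. If $L$ is odd, choose them so that

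$$\text{any two nodes of a bunch are partners in one of } M_{m+1},\dots,M_k. \tag{5.1}$$

This is possible. After R4, the bunches form a perfect matching of the column, which we take as $M_k$ in a 1-factorization. After R3, identify both bunches with $\mathbb Z_m$. Give the pair $\{y,y'\}$ inside either bunch the colour $y+y'$, and give the pair formed by the two copies of $y$ the colour $2y$. The $m$ colour classes are perfect matchings, which we take as $M_{m+1},\dots,M_k$. The remaining pairs form a regular bipartite graph, which splits into $m-1$ perfect matchings.

The new columns of one step form a new family, one level deeper. Each family creates at most $k-1$ families, so the process ends. The result is a simple $\lambda$-graph $Q$.

**Trees.** Count each node among its own ancestors. By induction over the steps, distinct nodes of a column have no common ancestor other than $s$. The parents of a node are distinct nodes of one column.

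A *head* is a node of depth 1 or a node with several parents. From any $v\ne s$, go up until a head is reached, stopping at once if $v$ is a head. The nodes that lead to the same head as $v$ form the *tree* $T(v)$. The $q$ trees whose heads form a column make up a *cluster*. By R2, each column has exactly one node in each tree of its cluster, and

$$\text{the set }\{T(v^2),\dots,T(v^k)\}\text{ depends only on }T(v). \tag{5.2}$$

To each port $i$ of $v$ we attach a tree $T_i(v)$.

- If $i$ is not an up port, then $T_i(v)=T(v^i)$.
- If $v$ has a single up port, then $T_1(v)=T(v)$.
- If $i$ is one of several up ports, then $T_i(v)$ is the tree of the parent at that port.

These $k$ trees are distinct. In the first two cases $T_i(v)$ lies in the cluster of $v$. In the third, its head has smaller depth than the head of $T(v)$.

**Ears.** If $i$ is not an up port, the *$i$-ear* of $v$ is the following path from $v$ to $v^i$. For R1, it is one edge. For R3 and R4, it passes through the child at port $i$. For R2, it goes to the child $w$, follows the 2-ear of $w$ to $w^2$, and goes up to $v^i$.

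An ear descends in $T(v)$, crosses by a level edge or through a head, and ascends in $T(v^i)$. Rule R4 never applies to port 2. Consequently, unless port $i$ is treated by R4, the $i$-ear of $v^i$ is the reverse of the $i$-ear of $v$.

From now on, a leg at a port that is not an up port must begin with the ear of that port. It then ascends through any parents.

Legs at distinct ports of $v$ are internally node-disjoint. Indeed, the inner nodes of their ears are deeper than $v$, and they either lie in distinct families or are distinct children given by R4. The remaining parts are disjoint by the property of ancestors noted above. By Lemma 3.3, $Q$ is a piece of the required size.

**Failures.** Suppose, for a contradiction, that $\mathrm{dist}_{Q-F}(u,v)>L$ for some $u,v\ne s$ and some edge set $F$ with $|F|\le k-1$.

Choose one leg for each port of $u$. When the $i$-leg leaves the head of $T_i(u)$, or a later head, for a parent, let it take a parent outside $T(v)$. This is possible because such a head has parents in at least two trees. Choose the legs of $v$ symmetrically.

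A leg is *broken* if it contains an edge of $F$, and its *break* is the first such edge. Each of $u,v$ has an unbroken leg. All legs have length at most $\ell+1$, and $2\ell\le L$. Hence

$$\text{no node other than } s \text{ is reached by a leg of } u \text{ and by a leg of } v \text{ before they meet } F. \tag{5.3}$$

A *collision* is an edge that is the break of a leg of $u$ and of a leg of $v$. By (5.3), the two legs traverse it in opposite directions. So at least one of them leaves a node along this edge by a down port or a level port. If the leg of $v$ does so, the collision is *outward for $v$*, and likewise for $u$.

**Lemma 5.1** *If a collision on the $i$-leg of $u$ is outward for $v$, then this leg passes through $v$ after the collision, and $T(v)=T_i(u)$. The same holds with $u$ and $v$ exchanged.*

**Proof.** The leg of $v$ leaves some node $y$ along the collision, after descending from $v$ to $y$ inside $T(v)$. The leg of $u$ enters $y$ by a down port or a level port. It therefore ascends from $y$ and passes through $v$. Every node that it enters by such a port lies in $T_i(u)$, or in a later tree chosen to differ from $T(v)$. Hence $T(v)=T_i(u)$. □

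### 5.5 Proof of part i) for $L$ even

Here $\lambda=(a,\ell,\dots,\ell,\ell+1)$ with $a\le\ell-1$. If both $u$ and $v$ had an unbroken leg of index less than $k$, their distance in $Q-F$ would be at most $2\ell$. So we may assume that legs $1,\dots,k-1$ of $v$ are broken. Then $F$ consists of their breaks, the $k$-leg of $v$ is unbroken, and every break of a leg of $u$ is a collision.

A leg at an up port of $u$ has length at most $\ell-1$, so it must be broken. It only ascends, so its break is outward for $v$. By Lemma 5.1, $T_i(u)=T(v)$ for every up port $i$ of $u$. Hence $u$ has a single up port, and $u$ is a proper descendant of $v$ in the tree $T(u)=T(v)$.

By (5.2), there is an $i\ge2$ with $T(u^i)=T(v^k)$. The parents of the nodes of a column created by R2 form a column, so $u^i$ is a descendant of $v^k$ in this tree. The $i$-leg of $u$ thus passes through $v^k$, which lies on the unbroken $k$-leg of $v$. By (5.3), the $i$-leg of $u$ is broken, and its break is a collision.

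This collision is not outward for $v$, since $T_i(u)\ne T(v)$. So it is outward for $u$. By Lemma 5.1, some $r$-leg of $v$ passes through $u$, with $T_r(v)=T(u)=T(v)$. This forces $r=1$. But the 1-leg of $v$ only ascends, and $u$ is deeper than $v$, a contradiction.

### 5.6 Proof of part i) for $L$ odd and $k$ even

Here $k=q=2m$. Call legs $1,\dots,m$ *short* and the others *long*. Short legs have length at most $\ell$. As both nodes have an unbroken leg, all $k$ short legs of $u$ and $v$ are broken. Since $|F|<k$, there is a collision between two short legs.

**Lemma 5.2** *There is no other collision.*

**Proof.** Suppose that $e\ne e'$ are collisions, one of them between short legs. At most one leg of $u$ passes through $v$. By Lemma 5.1, at most one collision is outward for $v$, and likewise for $u$. So we may assume that $e$ is outward for $v$ and lies on the $i$-leg of $u$, while $e'$ is outward for $u$ and lies on the $r$-leg of $v$. Then $T(v)=T_i(u)$ and $T(u)=T_r(v)$.

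Comparing the depths of heads shows that neither $i$ nor $r$ is one of several up ports. If $T(u)=T(v)$, then $i=r=1$, and each of $u,v$ is a proper ancestor of the other, which is impossible. Hence $T(u)\neq T(v)$, and neither $i$ nor $r$ is an up port.

By symmetry, assume that $v$ is at least as deep as $u$. Then $v$ lies on the $i$-ear of $u$, in $T(u^i)$. If port $i$ of $u$ is treated by R4, then $v=u^i$ and $r=i>m$. Both collisions would then involve a long leg, contrary to our assumption.

Otherwise the reversed ear is the $i$-ear of $u^i$. Its part from $v$ to $u$ begins a leg of $v$, namely the $i$-leg if $v=u^i$, and the 2-leg if not. This leg passes through $u$, so it is the $r$-leg, whose break is $e'$. It also contains $e$, so it is the leg of $v$ whose break is $e$. Thus $e=e'$, a contradiction. □

By symmetry, assume that the collision is outward for $v$. It lies on the $i$-leg of $u$ for some $i\le m$, and $T(v)=T_i(u)$. We show that a long leg of $u$ and a long leg of $v$ can be made to meet outside $s$.

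Suppose first that $T_i(u)$ lies in the cluster of $u$. This cluster has $2m-1$ trees other than $T(v)$. They include the $m$ trees $T_{m+1}(u),\dots,T_k(u)$ and the $m$ trees $T_{m+1}(v),\dots,T_k(v)$. Some tree occurs in both lists, and the two corresponding legs pass through its head.

Otherwise $u$ has several parents. They lie in at most $m$ trees of the cluster of $v$, one of which is $T(v)$. So some tree $T_r(v)$ with $r>m$ contains no parent of $u$. Another node $u'$ of the bunch of $u$ has a parent in $T_r(v)$. By (5.1), $u'=u^{i'}$ for some $i'>m$. Choose the $i'$-leg of $u$ so that it continues from $u'$ to this parent. This respects our rule for choosing legs, since $T_r(v)\ne T(v)$, and it changes no short leg. Hence Lemma 5.2 still applies. The $i'$-leg of $u$ and the $r$-leg of $v$ now both pass through the head of $T_r(v)$.

In both cases, (5.3) shows that some long leg is broken. So at least $k+1$ legs are broken, and there is only one collision. Hence $|F|\ge k$, a contradiction. This completes the proof of Theorem 2.3. □

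## 6 Concluding remarks

We have extended the rooted partition inequalities of [7] to every profile of hop limits, and derived from this a partition inequality that needs no root. The leading coefficients of both inequalities are best possible. For fixed parameters, the second one gives the minimum size in the edge version of the problem of Murty and Vijayan, up to an additive constant.

Several questions remain. For the kHNDP with all pairs as demands, when $k\ge3$, $L\ge5$ and $kL$ is even, we have proved only the lower bound $\gamma p-O(1)$. The graphs of Section 5.4 withstand $k-1$ failures, but we have not shown that they contain the required disjoint paths. The constant $K$ is large, and it would have to be reduced before (2.4) could serve as a cutting plane on instances of practical size. Finally, we have not studied when our inequalities define facets, and we do not improve the bounds of [7] for disjoint demands.

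## References

[1] O. Arslan, O. Jabali and G. Laporte, "A flexible, natural formulation for the network design problem with vulnerability constraints", *INFORMS Journal on Computing 32 (1)*, 2020.

[2] B. Bollobás, "A problem of the theory of communication networks", *Acta Mathematica Academiae Scientiarum Hungaricae 19*, 1968, pp. 75-80.

[3] B. Bollobás, "Graphs with given diameter and minimal degree", *Ars Combinatoria 2*, 1976, pp. 3-9.

[4] B. Bollobás, *Extremal Graph Theory*, Academic Press, 1978.

[5] B. Bollobás and S. Eldridge, "On graphs with diameter 2", *Journal of Combinatorial Theory, Series B 21*, 1976, pp. 201-205.

[6] L. Caccetta, "Vulnerability of communication networks", *Networks 14 (1)*, 1984.

[7] I. Diarrassouba and A. R. Mahjoub, "Polyhedral investigation of k edge-connected L-hop-constrained network design problem", preprint hal-04051494, 2023.

[8] I. Diarrassouba, A. R. Mahjoub and I. M. Almudahka, "Optimization algorithms for the k edge-connected L-hop-constrained network design problem", *Soft Computing*, 2024, doi:10.1007/s00500-023-09541-7.

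[9] R. J. Faudree, R. J. Gould and J. S. Powell, "Property $P_{d,m}$ and efficient design of reliable networks", *Networks 60*, 2012.

[10] L. Gouveia and M. Leitner, "Design of survivable networks with vulnerability constraints", *European Journal of Operational Research 258*, 2017, pp. 89-103.

[11] D. Huygens, M. Labbé, A. R. Mahjoub and P. Pesneau, "The two-edge connected hop-constrained network design problem: Valid inequalities and branch-and-cut", *Networks 49 (1)*, 2007, pp. 116-133.

[12] A. Jarry and A. Laugier, "On the minimum number of edges of two-connected graphs with given diameter", *Discrete Mathematics 312*, 2012.

[13] L. Lovász, V. Neumann-Lara and M. Plummer, "Mengerian theorems for paths of bounded length", *Periodica Mathematica Hungarica 9*, 1978, pp. 269-276.

[14] P. Turán, "On an extremal problem in graph theory" (in Hungarian), *Matematikai és Fizikai Lapok 48*, 1941, pp. 436-452.

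[15] U. S. R. Murty, "On critical graphs of diameter 2", *Mathematics Magazine 41*, 1968, pp. 138-140.

[16] U. S. R. Murty and K. Vijayan, "On accessibility in graphs", *Sankhyā, Series A 26*, 1964, pp. 299-302.
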